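# The price of an e-detector: nothing at one threshold, a factor of two at all of them

Claude

*Autonomous unpublished manuscript*

**Abstract.** An e-detector is a single process whose crossing time of any level γ has average run length (ARL) at least γ. Such crossing times obey false alarm bounds much stronger than the ARL constraint, so many valid procedures are not of this form. We ask how much detection delay the restriction costs, and answer the question for pre-change classes specified through the conditional law of each observation given the past. At one threshold the cost is zero: every valid procedure, once fed a suitable fictitious history, is exactly a Shiryaev–Roberts e-detector procedure, and its worst-case delay is no larger under any post-change law. If one e-detector must serve all thresholds, the cost is at most a universal constant factor. The factor tends to 2 when the delay is small relative to the ARL, and 2 cannot be improved. As applications, we give a closed-form e-detector that is nearly optimal at every threshold for a known small change, and one e-detector for bounded means that is optimal up to a constant at every threshold and for every post-change law.

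## 1. Introduction

Consider a data stream $X_1,X_2,\dots$ that follows some law in a class $\mathcal P$ up to an unknown time and is i.i.d. from a distribution $q$ afterwards. A detection procedure is a stopping time $N\ge1$. For $\gamma=1/\alpha>1$, we call $N$ *γ-valid* if its average run length satisfies
$$\inf_{P\in\mathcal P}\mathbb E_PN\ge\gamma .$$
We measure speed by Lorden's delay $\mathcal J_q(N)$, the expected time from the change to the alarm after the least favorable pre-change history [10].

Shin, Ramdas and Rinaldo [17] call a nonnegative adapted process $M$ an *e-detector* if $\mathbb E_PM_\tau\le\mathbb E_P\tau$ for all $P\in\mathcal P$ and all stopping times $\tau$. For every γ, the crossing time
$$T_\gamma(M):=\inf\{n\ge1:M_n\ge\gamma\}$$
is then γ-valid. Nothing has to be calibrated, and the same process serves every γ. Our question is what this convenience costs. **How much slower is the best e-detector than an arbitrary valid procedure?**

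### 1.1. Prior work and our contributions

For known pre- and post-change laws, CUSUM with an exactly calibrated threshold minimizes Lorden's delay [11]. This extends to classes with stochastically ordered least favorable laws [19]. E-detectors attain the optimal first-order delay as $\gamma\to\infty$ for bounded means [12]. They also do so for broad i.i.d. classes when competitors must control early false alarms [14].

The closest work is by Ramdas [13, 15]. He shows that $N$ is the level-γ crossing time of an e-detector exactly when
$$P(N\le\sigma)\le\mathbb E_P\sigma/\gamma\quad\text{for all }P\in\mathcal P\text{ and all finite stopping times }\sigma, \tag{1}$$
which is strictly stronger than γ-validity. He also exhibits an i.i.d. class for which valid procedures have delay 2, while every e-detector has delay at least γ.

**Limitations of prior work.** That example shows that no comparison is possible for arbitrary classes. It leaves open the classes used in the applications of [17], which allow dependent and drifting data. The optimality results for e-detectors above are asymptotic. The representation in [13] treats one threshold at a time and, as noted there, does not give a common process for a family of procedures.

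**Our contributions.** We consider classes that restrict only the conditional law of each observation given the past.

1. At a fixed threshold, the Shiryaev–Roberts (e-SR) procedures of [17] form an essentially complete class. Every γ-valid procedure is matched by one of them under all post-change laws at once (Theorem 2.2). In particular, (1) costs no delay.
2. Any family of valid procedures, one for each dyadic threshold, is matched by a single e-detector up to a factor of 128. The factor tends to 2 as the ratio of delay to ARL vanishes, and 2 is sharp (Theorem 3.1 and Proposition 3.2).
3. We derive a nonasymptotic lower bound for all valid procedures (Theorem 4.1). A single e-detector nearly attains it at all thresholds for a known small change (Theorem 4.2). Another attains it up to a constant for an unknown change in a bounded mean (Theorem 4.3).

### 1.2. Example: waiting for the second outlier

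Let the pre-change data be i.i.d. uniform p-values. The Shewhart chart $\inf\{n:X_n\le1/\gamma\}$ has ARL γ. For each fixed γ it is the crossing time of the e-detector $\gamma\mathbf 1\{X_n\le1/\gamma\}$. But the statistic $1/X_n$ that produces all these charts has infinite mean, so it is not an e-detector.

Suppose the change introduces occasional outliers below $1/\gamma$. The chart stops by the first outlier. We show that any one e-detector must, for large γ, wait for the second. We also show that this doubling is asymptotically the worst that can happen.

**Paper outline.** Section 2 treats one threshold, Section 3 treats all thresholds, and Section 4 gives the applications. A discussion follows. Proofs are in Appendix A.

## 2. Completeness of e-SR procedures at one threshold

### 2.1. Problem setup

Let $\mathcal X$ be a Polish space and $\mathsf P$ a nonempty Borel set of distributions on $\mathcal X$. We use the natural filtration $(\mathcal F_n)$ on $\mathcal X^\infty$ and the pre-change class
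$$\mathcal P:=\{P:\ \text{for each }n,\text{ the law of }X_n\text{ given }\mathcal F_{n-1}\text{ lies in }\mathsf P\text{ a.s.}\}. \tag{2}$$
No convexity, compactness or common reference measure is assumed. Both applications in [17, Section 5] have this form. So do conditionally sub-Gaussian data, conditionally symmetric data, and a single known i.i.d. law. Randomized procedures are covered by appending an independent uniform variable to each observation.

A *history* $v$ is a finite, possibly empty, sequence in $\mathcal X$. It is *silent* for $N$ if $N>|v|$ on sequences that begin with $v$. For silent $v$, define the *warm-started* procedure
$$N^v(x_1,x_2,\dots):=N(v,x_1,x_2,\dots)-|v|.$$
With $\mathbb E_q$ denoting expectation for i.i.d. data from $q$, Lorden's delay is
$$\mathcal J_q(N):=\sup_{v\text{ silent}}\mathbb E_qN^v .$$
Note that $N\le N'$ implies $\mathcal J_q(N)\le\mathcal J_q(N')$.

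**Remark 2.1.** The delay is often defined with an essential supremum under each $P\in\mathcal P$, which gives a value $d_q\le\mathcal J_q(N)$. For one $q$, or countably many, this changes none of our results. Indeed, the silent histories with $\mathbb E_qN^v>d_q$ for some such $q$ form a Borel set that is almost surely never visited under any $P\in\mathcal P$. Raising an alarm on entering this set preserves the ARL and gives a procedure with $\mathcal J_q\le d_q$.

Let $\mathcal E$ be the set of Borel functions $L\ge0$ on $\mathcal X$ with $\sup_{p\in\mathsf P}\mathbb E_pL\le1$. A *baseline increment* is a sequence of Borel functions $L_n$ on $\mathcal X^n$ with $L_n(v,\cdot)\in\mathcal E$ for every $v$. Its *SR e-detector* [17] is
$$M_0=0,\qquad M_n=L_n\cdot(M_{n-1}+1). \tag{3}$$
We call $T_\gamma(M)$ an *e-SR procedure*.

### 2.2. Every valid procedure contains an e-SR procedure

**Theorem 2.2.** *Let $N$ be γ-valid. There are a silent history $w$ and an SR e-detector $M$ such that*
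$$N^w=T_\gamma(M)\quad\text{on every data sequence.}$$
*Consequently $\mathcal J_q(T_\gamma(M))\le\mathcal J_q(N)$ for every $q$.*

The second claim holds because every warm start of $N^w$ is a warm start of $N$. The same reasoning applies to any criterion that takes the worst case over silent histories. Examples are exponential delay penalties, the probability of missing a deadline, and delays under dependent post-change data.

A precursor is the observation, used in asymptotic lower bounds [8, 12], that a large ARL forces some window to have a small conditional false alarm probability. That window depends on the pre-change law and on the window length. The history $w$ works for all laws in $\mathcal P$ and all horizons in (1).

**Remark 2.3.** If $N^v\le N$ for every silent $v$, then $w$ can be taken empty. This covers CUSUM and generalized likelihood ratio rules. Thus an e-CUSUM procedure with a fixed increment and the tightest valid threshold is itself an e-SR procedure with threshold γ, built from different increments.

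## 3. One e-detector for all thresholds

The e-detector in Theorem 2.2 depends on γ. We now remove this dependence.

**Theorem 3.1.** *For each $k\ge1$, let $N_k$ be any $2^k$-valid procedure. There is one e-detector $M$, with values in $[0,\infty]$ and $M_n\ge n/2$, that has the following property. For every $k$, every $\gamma\le2^{k+1}$, every $q$ and every $d\ge\mathcal J_q(N_k)$,*
$$\mathcal J_q(T_\gamma(M))\le128\,d. \tag{4}$$
*If $r:=d/2^k\le1$, then also*
$$\mathcal J_q(T_\gamma(M))\le\bigl(2+Cr\log^3(2/r)\bigr)\,d, \tag{5}$$
*where $C$ is an absolute constant.*

In particular, take any monitoring statistic with nondecreasing thresholds calibrated to each ARL level. For $2^k\le\gamma<2^{k+1}$, its delay at level γ is an admissible value of $d$. So one e-detector matches the statistic in the sense of (4) and (5) at every $\gamma\ge2$. We have not optimized 128 or $C$.

The construction restarts each $N_k$ after its alarms and counts an alarm only when further alarms confirm it quickly. Synthetic control charts use a similar confirmation step [20]. Confirmed alarms are rare enough that many thresholds can share one false alarm budget. Each threshold draws on that budget only during suitable dyadic ranges of time, which keeps the factor bounded uniformly in $k$.

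The doubling is unavoidable.

**Proposition 3.2.** *Let $\mathsf P=\{\mathrm U[0,1]\}$, fix $d\ge1$, and put*
$$q_\gamma=(1-1/d)\,\mathrm U[0,1]+(1/d)\,\mathrm U[0,1/\gamma].$$
*The chart $\inf\{n:X_n\le1/\gamma\}$ is γ-valid and has delay at most $d$ under $q_\gamma$. Every e-detector $M$ satisfies*
$$\liminf_{\gamma\to\infty}\mathcal J_{q_\gamma}(T_\gamma(M))\ge2d .$$

Since $d$ is arbitrary, the loss is multiplicative and is not an effect of rounding time to integers.

## 4. Applications: optimality uniformly in the threshold

### 4.1. A lower bound for all valid procedures

Fix $q$ and assume that $I:=\sup_{L\in\mathcal E}\mathbb E_q\log L$ lies in $(0,\infty)$. By [9], the supremum is attained by the *numeraire* $L^*\in\mathcal E$, which is $q$-a.s. positive and satisfies
$$\mathbb E_q[L/L^*]\le1\quad\text{for all }L\in\mathcal E. \tag{6}$$
Let $\chi(\omega):=\omega-1-\log\omega$ for $\omega\ge1$, let $\omega(\cdot)$ be its inverse, and put
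$$\phi(z):=\log\omega(z)-1+1/\omega(z),\qquad z\ge0 .$$
For a change in the drift of Brownian motion with information rate $I$, the optimal delay is exactly $\phi(I\gamma)/I$ [1, 18]. We have $\phi(z)\sim z$ as $z\to0$ and $\phi(z)=\log z-1+o(1)$ as $z\to\infty$.

Finally, let $G(y):=-(1+y)\log y-2(1-y)$ for $0<y\le1$, and $G(y):=0$ for $y>1$.

**Theorem 4.1.** *The constant $c:=I-\mathbb E_qG(1/L^*)$ is positive. For every $\gamma>1$, every γ-valid $N$ satisfies*
$$\mathcal J_q(N)\ge\phi(c\gamma)/I .$$

By Theorem 2.2 it suffices to consider the recursion (3). Whatever the increments, $\phi(cM_n)$ turns out to have drift at most $I$ under $q$.

### 4.2. A closed-form e-detector when $q$ is known

Suppose that $|L^*-1|\le\epsilon\le1/10$ on $\mathcal X$, so that no single observation carries much evidence. Put $a:=(1+7\epsilon)I$. Given $M_{n-1}$, set $z:=a(M_{n-1}+1)$ and use in (3) the increment
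$$L_n:=\begin{cases}1+\dfrac{\omega(z)-1}{z}\,\bigl(L^*(X_n)-1\bigr)&\text{if }\omega(z)\ge\dfrac1{1-2\epsilon},\\[2mm] 1&\text{otherwise.}\end{cases} \tag{7}$$

**Theorem 4.2.** *Formula (7) defines a baseline increment. For every $\gamma>1$, its SR e-detector $M$ and every γ-valid $N$ satisfy*
$$I\,\mathcal J_q(T_\gamma(M))\le\phi(I\gamma)+8\epsilon,\qquad I\,\mathcal J_q(N)\ge\phi(I\gamma)-\epsilon/2 .$$

So the Brownian formula gives the optimal delay for an arbitrary class $\mathsf P$, with an error that is uniform in γ. The detector stores one number and needs no calibration. For comparison, the leading term of the bound in [17, Section 2.7] is $\log(\gamma)/I$. This exceeds $\phi(I\gamma)/I$ by about $(1+\log(1/I))/I$ when $I\gamma$ is large.

### 4.3. Mean shifts in bounded random variables when $q$ is unknown

Let $\mathsf P$ be the distributions on $[0,1]$ with mean at most $m\in(0,1)$, and let $q$ have mean above $m$. Then $I=\inf_{p\in\mathsf P}\mathrm{KL}(q\|p)$, and $L^*(x)=1+\lambda^*(x-m)$ for some $\lambda^*\in[0,1/m]$ [6, 9].

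**Theorem 4.3.** *There are an absolute constant $C$ and one e-detector $M$, depending only on $m$, with the following property. For every such $q$, every $\gamma>1$ and every γ-valid $N$,*
$$\mathcal J_q(T_\gamma(M))\le\frac Cm\cdot\frac{\log(1+I\gamma)}{I},\qquad \mathcal J_q(N)\ge\frac m2\cdot\frac{\log(1+I\gamma)}{I}.$$

Thus knowing both $q$ and γ in advance gains at most a constant factor. No separation between the means is needed. There is also no iterated-logarithm term in the size of the change. Such a term appears in the bound of [17, Section 4.2] and is unavoidable for sequential tests [5]. The results of [12] identify the sharp constant, for i.i.d. pre-change data and Pollak's delay, but only as $\gamma\to\infty$ with $q$ fixed or separated from $\mathsf P$.

## 5. Discussion

### 5.1. Game-theoretic interpretation

In (3), a gambler receives one dollar a day and places bets that are at best fair under $\mathsf P$. Given $N$, let $W(v)$ be the capital she needs at history $v$ to be sure of holding γ dollars at the alarm without ever going into debt. If $W$ were positive at every silent history, her expected income until the alarm would fall short of γ under some pre-change law. That contradicts validity. So $W(w)=0$ for some $w$, and from there she can start with nothing.

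The function $W$ is a Snell envelope. Such envelopes are used for one law at a time in [13], and for e-processes under classes closed under pasting in [16]. The new point is that the ARL constraint alone forces the envelope to vanish somewhere.

The multiplier $(\omega(z)-1)/z$ in (7) exceeds one and tends to one as wealth grows. A poor gambler who expects future income should therefore bet more than the log-optimal fraction. Departures from log-optimal betting in sequential tests, where there is no income, are studied in [3].

### 5.2. Future directions

The example in [15] shows that Theorem 2.2 fails for general i.i.d. classes, and we do not know exactly which ones satisfy it. We have also not determined the best constant in (4), which lies between 2 and 128. Finally, our comparisons use Lorden's worst case over histories, and warm starting need not preserve Pollak's averaged delay.

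## 6. Summary

For conditionally specified pre-change classes, e-detectors lose no worst-case delay at a given ARL. Using one e-detector for every ARL costs a bounded factor, whose sharp limiting value is 2. These reductions yield lower bounds for all valid procedures, and e-detectors that match those bounds uniformly in the threshold.

## A. Proofs

### A.1. Proofs for statements in Section 2

For a function $f$ of histories, write $\overline Ef(v):=\sup_{p\in\mathsf P}\int f(vx)\,p(dx)$. Recall that $f$ is *upper semianalytic* (u.s.a.) if every set $\{f>t\}$ is analytic. The next lemma handles measurability and is trivial when $\mathcal X$ is countable.

**Lemma A.1.** *Let $f:\mathcal X^{n+1}\to[0,\gamma]$ be u.s.a.*

*(a) $\overline Ef$ is u.s.a.*

*(b) For each $\eta>0$ there is a universally measurable map $v\mapsto p_v\in\mathsf P$ with $\int f(vx)\,p_v(dx)\ge\overline Ef(v)-\eta$. A sequence of such maps, one for each $n$, defines a law in $\mathcal P$.*

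*(c) If $b$ is Borel and $\overline Ef\le b$, there is a Borel $g$ with $f\le g\le\gamma$ and $\overline Eg\le b$.*

*Proof.* Parts (a) and (b) are [2, Propositions 7.45, 7.47, 7.48 and 7.50].

For (c), say that $A\subset\mathcal X^n\times\mathcal X\times[0,\gamma]$ has property Φ if its sections satisfy $(p\otimes\mathrm{Leb})(A_v)\le b(v)$ for all $v$ and all $p\in\mathsf P$. The measure of a section of an analytic set is jointly u.s.a. in the measure and the section index [7, Theorem 29.26]. Hence, in any analytically parametrized family of sets, the parameters for which Φ holds form a coanalytic set.

For a property of this kind, the first reflection theorem [7, Theorem 35.10] states that every analytic set with the property is contained in a Borel set with the property. The set $\{(v,x,t):0\le t<f(vx)\}$ is analytic and has Φ. Take such a Borel superset $B$ and put $g(vx):=\mathrm{Leb}(B_{v,x})$. ∎

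**Proof of Theorem 2.2.** Let $\mathcal C$ be the Borel set of silent histories. Define $W_j=\gamma$ outside $\mathcal C$ for all $j$. On $\mathcal C$, put $W_0=0$ and $W_{j+1}=(\overline EW_j-1)_+$. These functions are u.s.a. and increase to a u.s.a. limit $W$. By monotone convergence,
$$W=(\overline EW-1)_+\le\gamma-1\ \text{ on }\mathcal C,\qquad W=\gamma\ \text{ outside }\mathcal C .$$
In particular $\overline EW\le W+1$ everywhere.

*Step 1: $W$ has a zero.* Suppose $W>0$ on $\mathcal C$. Then $\overline EW=W+1$ on $\mathcal C$. Put $\eta:=W(\emptyset)/2>0$. Lemma A.1(b), with error $\eta2^{-n}$ at step $n$, gives $P\in\mathcal P$ such that
$$\mathbb E_P[W(X_{1:n})\mid\mathcal F_{n-1}]\ge W(X_{1:n-1})+1-\eta2^{-n}\quad\text{on }\{N\ge n\}.$$
Summing these inequalities,
$$\gamma\ge\mathbb E_PW(X_{1:N\wedge n})\ge W(\emptyset)+\mathbb E_P[N\wedge n]-\eta .$$
Letting $n\to\infty$ gives $\mathbb E_PN\le\gamma-\eta$, which contradicts validity. So $W(w)=0$ for some $w\in\mathcal C$.

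*Step 2: the detector.* Put $M_0:=0=W(w)$. Suppose $M_{n-1}$ is a Borel function on $\mathcal X^{n-1}$ with $M_{n-1}(v)\ge W(wv)$. Lemma A.1(c) gives a Borel $g$ on $\mathcal X^n$ with $W(w\,\cdot)\le g\le\gamma$ and $\overline Eg\le M_{n-1}+1$. For $v\in\mathcal X^n$ set
$$M_n(v):=\begin{cases}g(v)\wedge(\gamma-1)&\text{if }wv\in\mathcal C,\\ \gamma&\text{otherwise.}\end{cases}$$
Then $W(wv)\le M_n(v)\le g(v)$. So the induction continues, and $L_n:=M_n/(M_{n-1}+1)$ is a baseline increment. Finally, $M_n(v)\ge\gamma$ exactly when $wv\notin\mathcal C$, that is, when $N^w\le n$. ∎

**Proof of Remark 2.3.** Since $N^w\le N$, we have $v\in\mathcal C$ whenever $wv\in\mathcal C$. Induction on $j$ gives $W_j(v)\le W_j(wv)$ for all $v$. Hence $W(\emptyset)\le W(w)=0$, and Step 2 applies to the empty history. ∎

### A.2. Proofs for statements in Section 3

**Proof of Theorem 3.1.** By Theorem 2.2, we may assume that each $N_k$ is an e-SR procedure with threshold $2^k$.

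*Construction.* For each triple $(k,\ell,s)$ with $1\le\ell\le k$ and $s\in\{1,3\}$ we define a *monitor*. It begins with observation number $2^{k-\ell}$, runs $N_k$, and restarts $N_k$ after every alarm. The successive runs are its *cycles*. A cycle is *short* if its length is at most $\theta2^k$, where
$$\theta:=(2\ell+2)^{-3/s}.$$
Let $F_{k\ell s}$ be the first time at which the monitor has completed $s$ consecutive short cycles, none of which is its first cycle. Define
$$M_n:=\frac n2+\sum_{k,\ell,s}2^{k+1}\,\mathbf 1\{F_{k\ell s}\le n,\ F_{k\ell s}<2^{k+2}\}.$$

*Validity.* Fix $P\in\mathcal P$, a bounded stopping time τ, and a monitor. Let $\tau':=\tau\wedge(2^{k+2}-1)$. Let $S_i$ be the end of cycle $i$, let $K_n$ be the number of cycles completed by time $n$, and put
$$A_{k\ell}:=\#\{n\le\tau:\ 2^{k-\ell}\le n<2^{k+2}\}.$$

Within a cycle, the SR e-detector starts at zero, has conditional drift at most one, and ends at or above $2^k$. Optional stopping gives two facts.

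- The sum of $2^kK_n$ and the current detector value has conditional drift at most one once the monitor has begun. Therefore $2^k\,\mathbb E_PK_{\tau'}\le\mathbb E_PA_{k\ell}$.
- Conditionally on the past at its start, each cycle is short with probability at most θ.

If $F_{k\ell s}\le\tau'$, then for some $i\ge1$ we have $S_i\le\tau'$ and cycles $i+1,\dots,i+s$ are short. Since $\{S_i\le\tau'\}\in\mathcal F_{S_i}$, a union bound yields
$$2^{k+1}P(F_{k\ell s}\le\tau')\le2^{k+1}\theta^s\,\mathbb E_PK_{\tau'}\le\frac{\mathbb E_PA_{k\ell}}{4(\ell+1)^3}.$$
For given $n$ and ℓ, at most $\ell+2$ values of $k$ satisfy $2^{k-\ell}\le n<2^{k+2}$. Hence $\sum_kA_{k\ell}\le(\ell+2)\tau$. Summing over all monitors and using $\ell(\ell+2)\le(\ell+1)^2$,
$$\mathbb E_PM_\tau\le\Bigl(\frac12+\sum_{\ell\ge1}\frac{\ell+2}{2(\ell+1)^3}\Bigr)\mathbb E_P\tau\le\Bigl(\frac12+\sum_{\ell\ge1}\frac1{2\ell(\ell+1)}\Bigr)\mathbb E_P\tau=\mathbb E_P\tau .$$
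As $M$ is nondecreasing, monotone convergence extends this to all stopping times.

*Delay.* For $\gamma\le2^{k+1}$ and any $\ell,s$, we have $T_\gamma(M)\le\min\{F_{k\ell s},2^{k+2}\}$.

Consider a change after any history. At most $2^{k-\ell}-1$ observations pass before the monitor begins. Its current cycle then ends within expected time $d$. Later cycles are i.i.d. with mean length at most $d$, and by Markov's inequality each is short with probability at least $1-r/\theta$, where $r=d/2^k$. Group these cycles in blocks of $s$ and wait for a block that is entirely short. If $r<\theta$, Wald's identity gives
$$\mathcal J_q(T_\gamma(M))\le(2^{k-\ell}-1)+d+\frac{s\,d}{(1-r/\theta)^s}. \tag{8}$$

For (4), if $r\ge1/32$ the delay is at most $2^{k+2}\le128d$. Otherwise take $s=3$ and $\ell=\lceil\log_2(1/r)\rceil$. Then $6\le\ell\le k$, because $r<1/32$ and $d\ge1$. Also $2^{k-\ell}\le d$ and $r/\theta\le2^{1-\ell}(2\ell+2)<1/2$. So (8) is at most $26d$.

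For (5), take $s=1$ and $\ell=\min\{k,\lceil2\log_2(1/r)\rceil\}$. Then $2^{k-\ell}-1\le rd$ and $r/\theta=8r(\ell+1)^3$. The latter is at most $1/2$ when $r$ is below an absolute constant $r_0$, and then (8) is at most
$$\bigl(2+r+16r(\ell+1)^3\bigr)\,d .$$
For $r_0\le r\le1$, (5) follows from (4) by enlarging $C$. ∎

**Proof of Proposition 3.2.** The chart's run length is geometric, which gives the first claim.

Generate data from $q_\gamma$ by marking each observation independently with probability $1/d$. Marked observations are drawn from $\mathrm U[0,1/\gamma]$ and the others from $\mathrm U[0,1]$. Let σ be the time of the second mark. Its law does not depend on γ, and $\mathbb E\sigma=2d$.

Replace every marked observation except the first by a fresh $\mathrm U[0,1]$ variable. The new sequence agrees with the old one before σ, and its density with respect to the pre-change law $P$ is at most γ. Hence, for fixed $n$,
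$$\Pr\bigl(T_\gamma(M)<\sigma\wedge n\bigr)\le\gamma\,P\bigl(\max_{t\le n}M_t\ge\gamma\bigr).$$
The right side tends to zero as $\gamma\to\infty$, because $\mathbb E_P\max_{t\le n}M_t\le n^2<\infty$. Therefore $\liminf_\gamma\mathbb E_{q_\gamma}T_\gamma(M)\ge\mathbb E[\sigma\wedge n]$. Now let $n\to\infty$. ∎

### A.3. Proofs for statements in Section 4

Differentiation gives $\phi'(z)=1/\omega(z)$. So φ is increasing and concave, with $\phi(0)=0$. Since $1+z\le\omega(z)\le2(1+z)$,
$$\phi(z)\ge\tfrac12\log(1+z),\qquad\phi(tz)\le\phi(z)+\log t\quad(t\ge1). \tag{9}$$
Direct calculation shows that $G(y)=\sup_{z\ge0}\{\phi(z)-zy\}$, with the supremum attained at $z$ when $y=\phi'(z)$. Moreover $G$ is twice continuously differentiable, and
$$|yG'(y)|\le1,\qquad G''(y)=\frac{(1-y)_+}{y^2},\qquad G(e^{-t})\le\frac{t^3}6\quad(t\ge0). \tag{10}$$
The last bound holds because the derivative of $G(e^{-t})$ is $1-(1+t)e^{-t}\le t^2/2$.

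**Proof of Theorem 4.1.** Put $R:=1/L^*$. By (6), $\mathbb E_qR\le1$. Together with $I<\infty$, this makes $\log R$ integrable.

Let $\kappa(y):=-\log y-G(y)$, so that $c=\mathbb E_q\kappa(R)$. We have
$$\kappa(1)=0,\qquad\kappa'(1)=-1,\qquad\kappa''(y)=\min\{1,y\}/y^2 . \tag{11}$$
Thus $\kappa(y)>1-y$ for $y\ne1$. Since $I>0$, $R$ is not a.s. equal to one, and so $c>1-\mathbb E_qR\ge0$.

For $0<y\le1$, put $\Psi(y):=\mathbb E_qG(yR)-G(y)$. By (10) we may differentiate under the expectation, and
$$\Psi''(y)=y^{-2}\bigl[\mathbb E_q(1-yR)_+-(1-y)\bigr]\ge0 .$$
Also $|G(yR)-G(y)|\le|\log R|$, and $G(y)+\log y\to-2$ as $y\to0$. Dominated convergence gives $\Psi(0+)=I$, while $\Psi(1)=I-c$. By convexity, $\Psi(y)\le I-cy$.

Now let $x\ge0$, $L\in\mathcal E$ and $y:=\phi'(cx)\in(0,1]$. Using $\phi(z)\le zyR+G(yR)$ and (6),
$$\begin{aligned}\mathbb E_q\phi\bigl(c(x+1)L\bigr)&\le c(x+1)y\,\mathbb E_q[LR]+\mathbb E_qG(yR)\\&\le cxy+G(y)+I=\phi(cx)+I .\end{aligned}$$
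Take $w$ and $M$ from Theorem 2.2. Then $\phi(cM_n)-nI$ is a supermartingale under $q$. We may assume $\mathbb E_qN^w<\infty$. Optional stopping and Fatou's lemma give $\phi(c\gamma)\le I\,\mathbb E_qN^w\le I\,\mathcal J_q(N)$. ∎

**Proof of Theorem 4.2.** Write $\xi:=L^*-1$ and $\delta:=\xi-\log(1+\xi)$. Both $1$ and $2L^*-1$ belong to $\mathcal E$, so (6) gives $\mathbb E_q[1/L^*]=1$. It follows that
$$I=\mathbb E_q\int_0^\xi\frac{t\,dt}{(1+t)^2},\qquad\text{while}\qquad\delta=\int_0^\xi\frac{t\,dt}{1+t}.$$
Comparing integrands, and using $\epsilon\le1/10$,
$$\mathbb E_q\xi^2\le2(1+\epsilon)^2I,\qquad\mathbb E_q\delta\le(1+\epsilon)I,\qquad a\le\frac{(1+7\epsilon)\epsilon^2}{2(1-\epsilon)^2}\le1.05\,\epsilon^2 . \tag{12}$$

*Lower bound.* By (10) and (12), $I-c\le\mathbb E_q|\xi|^3/6\le0.41\epsilon I$. By (9),
$$\phi(c\gamma)\ge\phi(I\gamma)+\log(1-0.41\epsilon)\ge\phi(I\gamma)-\epsilon/2 .$$
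Now apply Theorem 4.1.

*Upper bound.* Let $z=a(M_{n-1}+1)$, $z'=a(M_n+1)$ and $\omega=\omega(z)$. In both cases of (7), $z'\le z+\epsilon(\omega-1)+a$. Hence
$$\chi\bigl((1+2\epsilon)\omega\bigr)-z'\ge2\epsilon-\log(1+2\epsilon)-a\ge\frac{2\epsilon^2}{1+2\epsilon}-a\ge0 .$$
This gives the first inequality below. The second follows from concavity and $a\le\epsilon$:
$$\phi'(z')\ge\frac1{(1+2\epsilon)\omega},\qquad\phi(z')\le\phi(z)+\epsilon . \tag{13}$$

We claim that $L_n\ge0$ and that $\mathbb E_q[\phi(z')\mid\mathcal F_{n-1}]\ge\phi(z)+I$.

If $(1-2\epsilon)\omega<1$, then $L_n=1$ and $z'=z+a$. By (13), $\phi(z')-\phi(z)\ge a(1-2\epsilon)/(1+2\epsilon)\ge I$.

If $(1-2\epsilon)\omega\ge1$, then $\omega L^*\ge1$ and
$$zL_n=z'-a=z+(\omega-1)\xi=\chi(\omega L^*)-\delta .$$
The trapezoid rule gives $-\log(1-2\epsilon)\le\epsilon\bigl(1+\frac1{1-2\epsilon}\bigr)\le\epsilon(1+\omega)$. Therefore
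$$z'-a-\chi\bigl((1-2\epsilon)\omega\bigr)\ge\epsilon(\omega+1)+\log(1-2\epsilon)\ge0 .$$
So $L_n\ge0$ and $\phi'(z'-a)\le1/((1-2\epsilon)\omega)$. Since $\mathbb E_p\xi\le0$ for $p\in\mathsf P$, this also shows that (7) is a baseline increment. By concavity,
$$\phi(z')\ge\phi\bigl(\chi(\omega L^*)\bigr)-\delta\,\phi'(z'-a)+a\,\phi'(z').$$
The first term on the right is $\log(\omega L^*)-1+1/(\omega L^*)$, whose conditional mean is $\phi(z)+I$. By (12) and (13), the other two terms have total conditional mean at least
$$\frac I\omega\Bigl(\frac{1+7\epsilon}{1+2\epsilon}-\frac{1+\epsilon}{1-2\epsilon}\Bigr),$$
which is nonnegative for $\epsilon\le1/8$. This proves the claim.

After any silent history, the process $\phi(a(M_n+1))$ starts at or above $\phi(a)$. By (13), it stays at or below $\phi(a(\gamma+1))+\epsilon$ up to and including the alarm. Optional stopping, subadditivity of φ, and (9) give
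$$I\,\mathcal J_q(T_\gamma(M))\le\phi(a(\gamma+1))-\phi(a)+\epsilon\le\phi(a\gamma)+\epsilon\le\phi(I\gamma)+8\epsilon. \qquad∎$$

**Proof of Theorem 4.3.**

*Lower bound.* Here $R=1/L^*\ge m$. By (11), $\kappa(y)\ge1-y+m(y-1-\log y)$ for $y\ge m$. Taking expectations gives $c\ge mI$. Theorem 4.1, concavity of φ, and (9) give the claim.

*An information bound.* Put $Y:=X-m$, $\mu:=\mathbb E_qY$, $\sigma^2:=\mathbb E_qY^2$ and $D:=\mu^2/(\sigma^2+\mu)$. Note that $D\le\mu\le1$. For $-1\le t\le1/m-1$ we have $\log(1+t)\le t-mt^2/2$. Applying this to $t=\lambda^*Y$ gives
$$I\le\min\{\mu/m,\ \mu^2/(2m\sigma^2)\},\qquad\text{hence}\qquad D\ge2mI/3 .$$
The function $x\mapsto\log(1+x\gamma)/x$ is decreasing. So it suffices to find one e-detector whose delay is at most an absolute constant times $\log(1+D\gamma)/D$.

*A block test.* Take $2n$ observations and $h\ge1$. Let $V'$ be the sum of $Y^2$ over the first half. Let $S$ and $V$ be the sums of $Y$ and $Y^2$ over the second half. With $\lambda:=\sqrt{h/(V'+4h)}\le1/2$, reject if
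$$\lambda S-\lambda^2V\ge h .$$
Since $e^{t-t^2}\le1+t$ for $t\ge-1/2$, Markov's inequality shows that the level is at most $e^{-h}$ under every $P\in\mathcal P$.

Under $q$, symmetry gives $V\le V'$ with probability at least $1/2$. By the Markov and Chebyshev inequalities, each of the events $V'\le8n\sigma^2$ and $S\ge n\mu-\sqrt{8n\sigma^2}$ has probability at least $7/8$. When all three events occur, $\lambda^2V\le h$, and the test rejects provided
$$n\mu\ge3\sqrt{8h(n\sigma^2+h)} .$$
This condition follows from $nD\ge72h$, because then $n^2\mu^2\ge72h(n\sigma^2+n\mu)$ and $n\mu\ge h$. So the power is at least $1/4$ when $nD\ge72h$.

*A procedure for each $k$.* We use scale-dependent levels, in the spirit of multiscale testing [4]. For $i=1,\dots,k$, cut the stream into consecutive blocks of length $2n_i$, where $n_i:=2^{k-i}$, and test each block with $h=i\log4$. Let $N_k$ be the first time at which a rejecting block ends. Then
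$$P(N_k\le t)\le\sum_i\frac t{2n_i}4^{-i}\le\frac t{2^{k+1}} .$$
Summing the survival probabilities gives $\mathbb E_PN_k\ge2^k$.

If $n_iD\ge100i$, each fresh block at scale $i$ rejects with probability at least $1/4$ under $q$. Allowing for one incomplete block, $\mathcal J_q(N_k)\le10n_i$.

Suppose $u:=2^kD\ge200$, and take the largest $i$ with $u\ge100\,i\,2^i$. Then $1\le i<k$ and $u<200(i+1)2^i$, so $n_i\le200(i+1)/D\le200\log_2(u)/D$. Hence
$$\mathcal J_q(N_k)\le2000\log_2(2^kD)/D . \tag{14}$$

*Conclusion.* Let $M$ be the e-detector that Theorem 3.1 builds from $(N_k)$. If $D\gamma\ge400$, choose $k$ with $2^k\le\gamma<2^{k+1}$ and combine (4) with (14). If $D\gamma<400$, then $M_n\ge n/2$ bounds the delay by $3\gamma$. In this range, $3\gamma$ is at most an absolute constant times $\log(1+D\gamma)/D$. ∎
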